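\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\xrightarrow{p}}

\title{\Large Ordinary Kernel Inference at Almost All Doses in Continuous Action Bandits:
An Entropy Criterion in Place of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal approximations for bandit data are usually obtained by reweighting, or by assuming that the design is stable across reruns of the experiment. We show that with continuous actions both can be replaced, at almost all doses, by a condition that is visible in the log. Consider bounded rewards and any adaptive algorithm that leaves polynomially many observations in every kernel window. Let $\theta_T$ be the loss in mean log sampling density per halving of the bandwidth, along a dyadic grid of bandwidths. If $\theta_T\to0$, the ordinary local polynomial $t$-statistic, centered at the smoothed mean and computed at a bandwidth chosen from the logged design, is asymptotically standard normal outside a set of doses of vanishing measure. When the grid spans a polynomial range, this covers every algorithm with exploration floor $T^{-o(1)}$. It also covers, on doses with a positive gap, every algorithm whose regret is within a factor $T^{o(1)}$ of its exploration mass. We prove an analogue for doubly robust policy values with known, bounded propensities. The criterion is sharp: for every $\alpha\in(0,1)$, an algorithm with floor of order $t^{-\alpha}$ and arbitrarily small $\theta_T$ destroys normality at all candidate bandwidths. Even so, on a polynomial grid and with no condition on $\theta_T$, the local constant statistic exceeds $z$ on at most a fraction $C\sqrt z\,e^{-z^2/4}$ of doses. The exponent is attained for the box kernel in one dimension, where the worst-case cost of adaptivity at high confidence is therefore a factor $\sqrt2$ in the critical value.
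\end{abstract}

\section{Introduction}
This paper asks when data from a continuous action bandit may be analyzed as if they were independent. An algorithm that reacts to rewards can make the sample size at an action depend on the noise observed there, and the $t$-statistic then need not be normal. We show that on a continuum this is hard to do at many doses and many bandwidths at once, and that doing so leaves a trace in the design.

With finitely many actions, sample means can be non-normal even when all propensities are bounded below \citep{zhang2020}. One remedy changes the estimator, by adaptive weighting \citep{hadad2021,zhan2021,bibaut2021} or by online debiasing \citep{deshpande2018,khamaru2025}. The other assumes \emph{stability}, meaning that the information is asymptotically deterministic \citep{lai1982}. Recent work asks for stability only of the average design \citep{zhang2025}, of the inverse propensities \citep{guo2026}, or in the direction of the target \citep{shen2026}, or lets the normalized variance converge to a random limit \citep{leiner2026}. These are hypotheses on the law of the algorithm, which one log does not reveal. With no such hypothesis, the law of the iterated logarithm shows that no finite critical value is valid for a sample mean.

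For continuous actions, \citet{kim2026} carry the weighting approach over to kernel-smoothed doubly robust (DR) scores. They prove normality at a fixed target policy from known propensities, an exploration floor, a consistent outcome model, and a stability condition on the inverse sampling density. \citet{arya2026} prove central limit theorems for kernel ridge estimates in single-index bandits. The closest phenomenon we know comes from time series. Kernel $t$-statistics remain normal with an integrated regressor, because local noise is asymptotically independent of the regressor's local time \citep{wang2009}. That argument needs a limit process for the design, and a bandit algorithm need not have one.

Our approach uses no limit of the design. It rests on two facts. First, if sample sizes vary slowly from one kernel window to the next, they carry too little information to be tuned to the noise in most windows. Second, each bandwidth at which sample sizes vary quickly uses up entropy, and the total available is of order $\log T$. The second fact follows the local entropy averages of \citet{hochman2012} and the entropy decrement argument of \citet{tao2016}. For the first we combine the products of \citet{mcleish1974} with path counting of the kind used in last-passage percolation \citep{berger2019}. Our guarantees hold across the curve and at most of its points, as in \citet{nychka1988} and \citet{hall2013}.

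Assuming bounded rewards and polynomially many observations per window, we prove the following.
\begin{enumerate}[nosep]
\item Unweighted local polynomial inference is valid at almost all doses whenever an observable entropy rate $\theta_T$ vanishes (Theorem~\ref{thm:normal}). The algorithm may be unknown, deterministic and unstable. Slowly decaying exploration, low regret, or wide jitter each force $\theta_T\to0$ (Corollary~\ref{cor:designs}).
\item The DR statistic of \citet{kim2026}, with fixed weights, is normal at almost all shifts of a policy if visits to the region exceed the exploration mass by a subpolynomial factor (Theorem~\ref{thm:dr}, with a polynomial grid). Neither stability nor a consistent outcome model is needed.
\item When $\theta_T$ does not vanish, normality can fail, but the local constant statistic still has tails of order $\sqrt{(1+\theta_T)z}\,e^{-z^2/4}$ across doses (Theorem~\ref{thm:tail}). The exponent $z^2/4$ cannot be improved (Theorem~\ref{thm:lb}).
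\end{enumerate}

\section{Methods}
\paragraph{Setup and Notation.}
At round $t\le T$ we observe a design point $X_t\in\R^D$ and a reward $R_t=\mu(X_t)+\epsilon_t$. Without contexts, $X_t$ is the dose $A_t$. With contexts, it is the pair $(S_t,A_t)$, and we still call $x$ a dose. The law of $X_t$ given the history $\F_{t-1}$ is arbitrary and may depend on $T$. We study $\mu$ on $\I=[0,1]^D$, which lies in the interior of a fixed closed cube $\I^+$. Let $N=\sum_t\delta_{X_t}$ and $N^+=N(\I^+)$. Write $|\cdot|$ for Lebesgue measure on sets, $B(x,h)=x+[-h,h)^D$ for a window, $\psi_{x,h}=\psi((\cdot-x)/h)$, and $\nu(\psi)=\int\psi\,d\nu$.

\paragraph{Objective.}
We study the estimator one would use for independent data. Let $p(v)$ list the monomials of degree at most $\ell$, starting with $1$, and put $v_t=(X_t-x)/h$. Define
\[
\hat G=\sum_tK(v_t)p(v_t)p(v_t)^\top,\qquad
\omega_t=e_1^\top\hat G^{-1}p(v_t)K(v_t),\qquad
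\hat\mu=\sum_t\omega_tR_t,\qquad \bar\mu=\sum_t\omega_t\mu(X_t),
\]
\begin{equation}\label{eq:Z}
Z(x,h)=\frac{\hat\mu-\bar\mu}{\widehat{\mathrm{se}}},\qquad
\widehat{\mathrm{se}}^2=\sum_t\omega_t^2(R_t-\hat\mu)^2 .
\end{equation}
Set $Z=\infty$ when it is undefined. We call a statistic $Z(x)$ \emph{normal at almost all doses} if
\begin{equation}\label{eq:aa}
\int_\I\sup_z\big|\pr(Z(x)\le z)-\Phi(z)\big|\,dx\to0
\quad\text{and}\quad
\sup_z\Big|\,|\{x\in\I:Z(x)\le z\}|-\Phi(z)\Big|\pto0 .
\end{equation}
By the first limit, Wald intervals have nominal coverage outside a deterministic set of doses of vanishing measure. By the second, they cover the nominal fraction of the curve in the run that was actually observed.

The bandwidth is taken from a grid $h_j=2^{-j}h_0$, $0\le j\le J$, with candidates $\J=\{j:J/3\le j\le2J/3\}$. For a finite measure $\nu$, let $\tilde\nu$ be $\nu$ plus Lebesgue measure, and define
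\begin{equation}\label{eq:theta}
L_j=\int_\I\log_2\frac{\tilde\nu(B(x,h_j))}{(2h_j)^D}\,dx,\qquad
\theta_T=\frac{L_0-L_J}{J},\qquad
r_j=\sum_{i=0}^{J-1}2^{-|i-j|}\,|L_i-L_{i+1}| .
\end{equation}
Unless stated otherwise, $\nu=N$. Then $L_j$ is the mean log sampling density at resolution $h_j$. The \emph{entropy rate} $\theta_T$ is its average loss per halving, and $r_j$ is the loss near $h_j$. The \emph{flattest bandwidth} is $\hat h=h_{\hat\jmath}$, where $\hat\jmath$ minimizes $r_j$ over $\J$. None of these quantities involves a reward or a propensity.

\subsection{Theoretical Results}
Lemma~\ref{lem:flat} concerns the design and Lemma~\ref{lem:row} concerns the noise. From them we obtain normality and then a tail bound, and we finish with a lower bound. We use the following regularity, estimation and algorithm conditions.
\begin{enumerate}[leftmargin=4.6em,itemsep=1pt]
\item[(\textbf{REG1})] Kernel. Call $g$ \emph{admissible} if it is a continuous function on $\R^D$ times the indicator of $[-1,1)^D$, and $g(0)\ne0$. The kernel $K$ is admissible and nonnegative.
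\item[(\textbf{REG2})] Rewards. $|R_t|\le\bar R$. Given $(\F_{t-1},X_t)$, the reward has mean $\mu(X_t)$ and variance $\sigma^2(X_t)$, where $\mu$ and $\sigma>0$ are fixed and continuous on $\I^+$.
\item[(\textbf{EST1})] Grid. $h_0$ and $J$ are deterministic, $J\to\infty$, and $T^{-1}\le h_J<h_0\le T^{-c}$ for some $c>0$.
\item[(\textbf{ALG1})] Occupancy. For some $c>0$, $\pr\big(\inf_{x\in\I}N(B(x,h_J))\ge T^c\big)\to1$.
\end{enumerate}
The grid is \emph{polynomial} if $J\asymp\log T$. The event in (ALG1) is observable.

For admissible $g$, we measure the change in sample size between adjacent windows by
\[
\rho_j(x)=\big|\log\tilde\nu(g^2_{x+2h_je_1,h_j})-\log\tilde\nu(g^2_{x,h_j})\big| .
\]

\begin{lemma}[Flat Bandwidths]\label{lem:flat}
Assume (EST1). The following hold uniformly over measures $\nu$ of total mass $O(T)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $0\le r_{\hat\jmath}\le|\J|^{-1}\sum_{j\in\J}r_j\le10\,\theta_T+o(1)$. Also $L_J\ge0$ and $L_0\le\log_2(1+\nu(\I^+))$ for large $T$.
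\item $\int_\I\rho_j\le C_g(1+r_j)$ for all $j\in\J$ and large $T$.
\item If $j\in\J$ and $r_j\to0$, then $\int_\I\rho_j\to0$. Moreover, for every Riemann integrable $\psi$ vanishing outside $[-4,4)^D$,
\[
\tilde\nu(\psi_{x,h_j})\big/\tilde\nu(B(x,4h_j))\to8^{-D}\textstyle\int\psi\quad\text{in measure on }\I .
\]
\end{enumerate}
See Appendix~\ref{pf:flat}.
\end{lemma}

\begin{lemma}[Rows of Martingales]\label{lem:row}
Let $n=\lceil\log T\rceil$ and let $(\Delta_t)_{t\le T}$ be martingale differences with values in $[-1,1]^n$. Put
\[
Q_i=\sum_t\Delta_{t,i}^2,\qquad Z_i=Q_i^{-1/2}\sum_t\Delta_{t,i},\qquad
\bar\rho=\frac1n\sum_{i<n}|\log Q_{i+1}-\log Q_i| .
\]
Let $\Reg$ be the event that $Q_i\ge n^4$ and $\sum_t|\Delta_{t,i}\Delta_{t,i'}|\le n^{-2}\sqrt{Q_iQ_{i'}}$ for all $i\ne i'$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For each $z\ge1$ there is $c>0$ such that, for large $T$,
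\[
\pr\Big(\Reg,\ \tfrac1n\#\{i:|Z_i|>z\}>16\sqrt{z(1+\bar\rho)}\,e^{-z^2/4}\Big)\le T^{-c}.
\]
\item For each $u\in\R$ and $\epsilon>0$ there are $\eta,c>0$ such that, for large $T$ and any fixed $a_i\in\mathbb C$ with $|a_i|\le1$,
\[
\pr\Big(\Reg,\ \bar\rho\le\eta,\ \Big|\tfrac1n\sum_ia_i\big(e^{\ii uZ_i}-e^{-u^2/2}\big)\Big|>\epsilon\Big)\le T^{-c}.
\]
\end{enumerate}
The constants and the thresholds on $T$ do not depend on the martingale. See Appendix~\ref{pf:row}.
\end{lemma}

No $Q_i$ has to concentrate in Lemma~\ref{lem:row}. In part (b) it is enough that each is close, on average, to its neighbor.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Assume (REG1), (REG2), (EST1) and (ALG1). If $\theta_T\pto0$, then $Z(x,\hat h)$ is normal at almost all doses. More generally, this holds at $h=h_j$ for any data-dependent $j\in\J$ with $r_j\pto0$. If in addition $\mu$ is $\beta$-H\"older on $\I^+$ with $\beta\le\ell+1$, and $h^{2\beta+D}N^+\pto0$, then $\bar\mu$ may be replaced by $\mu(x)$ in \eqref{eq:Z}. See Appendix~\ref{pf:normal}.
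\end{theorem}

Say that a design has \emph{exploration mass} $E$ if $E$ is deterministic and, for some $c>0$, we have $Eh_J^D\ge T^c$ and $\pr\big(\inf_{x\in\I}N(B(x,h_J))\ge cEh_J^D\big)\to1$. This implies (ALG1). Say that it has \emph{floor} $\varepsilon_t$ if the conditional law of $X_t$ dominates $\varepsilon_t$ times Lebesgue measure on $\I^+$, with $\varepsilon_t$ deterministic.

\begin{corollary}[Designs with Vanishing Entropy Rate]\label{cor:designs}
Assume (EST1). A floor $\varepsilon_t$ gives exploration mass $E=\sum_t\varepsilon_t$, provided $Eh_J^D\ge T^c$ for some $c>0$. For any design with exploration mass $E$,
\[
\theta_T\le\{\log_2(N^+/E)+O_p(1)\}/J .
\]
Further, $\theta_T\pto0$ for such a design in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The grid is polynomial and $E=T^{1-o(1)}$.
\item The grid is polynomial, each round with $X_t\in\I^+$ costs regret at least a fixed $\underline\Delta>0$, and the expected cumulative regret is at most $E\,T^{o(1)}$.
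\item $D=1$, $E=\sum_t\varepsilon_t$, and on $\I^+$ the conditional density of $X_t$ is $\varepsilon_t$ plus a nonnegative multiple of the indicator of an interval of length at least $2b$, where $b\ge h_0\log T$. The interval may depend on the past in any way.
\end{enumerate}
See Appendix~\ref{pf:designs}.
\end{corollary}

\paragraph{Policy Values.}
We next take the setting of \citet{kim2026}, where $\mu(s,a)$ has no regularity in $s$. Contexts $S_t$ are i.i.d.\ and independent of the past, and the scalar dose $A_t$ has a known density $\pi_t(\cdot\mid S_t)$. Given the past and $(S_t,A_t)$, the reward has mean $\mu(S_t,A_t)$ and variance at least $\underline\sigma^2>0$. Rewards and the predictable outcome model $\hat\mu_{t-1}$ are bounded by $\bar R$. Fix a policy $d$ and consider its shifts $d+x$ for $x\in\I=[0,1]$. For symmetric $K$ with $\int K=1$ and $K_h=h^{-1}K(\cdot/h)$, put $U_t=A_t-d(S_t)$ and
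\begin{align*}
V(x)&=\E\,\mu(S,d(S)+x),\qquad V_h(x)=\int K_h(u-x)V(u)\,du,\\
\hat\Gamma_t&=\int K_h(u-x)\,\hat\mu_{t-1}(S_t,d(S_t)+u)\,du
+\frac{K_h(U_t-x)}{\pi_t(A_t\mid S_t)}\big(R_t-\hat\mu_{t-1}(S_t,A_t)\big).
\end{align*}
With deterministic weights $w_t>0$ and $E=\sum_tw_t$, their estimator and statistic are
\[
\hat V=\frac1E\sum_tw_t\hat\Gamma_t,\qquad
Z^{\rm DR}(x,h)=\frac{E\,(\hat V-V_h(x))}{\{\sum_tw_t^2(\hat\Gamma_t-\hat V)^2\}^{1/2}} .
\]
Here $N^+=\#\{t:U_t\in\I^+\}$, and $\hat h$ is computed from the observable measure
\[
\nu=\sum_t\xi_t^2\,\delta_{U_t},\qquad
\xi_t=\ind{U_t\in\I^+}\,\frac{w_t\,(R_t-\hat\mu_{t-1}(S_t,A_t))}{\pi_t(A_t\mid S_t)} .
\]

\begin{theorem}[Policy Values without Stability]\label{thm:dr}
In this setting assume (REG1) and (EST1). Suppose that $w_t\le\pi_t(d(s)+u\mid s)\le\bar B$ for all $s$ and all $u\in\I^+$, that $Eh_J\ge T^c$ for some $c>0$, and that $\log(N^+/E)=o_p(J)$. Then $Z^{\rm DR}(x,\hat h)$ satisfies \eqref{eq:aa}. If $\partial_a^2\mu$ is bounded and $\hat h^5N^+\pto0$, then $V_h(x)$ may be replaced by $V(x)$. See Appendix~\ref{pf:dr}.
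\end{theorem}

The statistic does not change when the weights are rescaled. So under a floor $\varepsilon_t\asymp t^{-\alpha}$ with $\alpha<1$, the weights $w_t\propto\varepsilon_t^\gamma$ are allowed for every $\gamma\in[0,1]$, with $E\asymp T^{1-\alpha}$.

\paragraph{Arbitrary Algorithms.}
We return to \eqref{eq:Z} and drop the condition on $\theta_T$.

\begin{theorem}[Universal Tail Bound]\label{thm:tail}
Assume (REG1), (REG2), (EST1) and (ALG1), and let $\ell=0$. There is $C$, depending only on $K$ and $D$, such that for each $z\ge2$, with probability tending to one,
\[
|\{x\in\I:|Z(x,h_j)|>z\}|\le C\sqrt{(1+r_j)\,z}\;e^{-z^2/4}\qquad\text{for all }j\in\J .
\]
Moreover $r_{\hat\jmath}\le10\,\theta_T+o(1)\le10\log_2(1+T)/J+o(1)$. On a polynomial grid the bound at $\hat h$ therefore does not depend on the algorithm. See Appendix~\ref{pf:tail}.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lb}
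Let $D=1$, $\ell=0$ and $\I^+=[-1,2]$, let $K$ be the box kernel, and let the rewards be fair signs. For each $\alpha\in(0,1)$ there is $z_0$ with the following property. For every $z\ge z_0$ and every grid satisfying (EST1) and $T^{1-\alpha}h_J\ge T^c$ for some $c>0$, there is an algorithm with floor $t^{-\alpha}/3$ under which, with probability tending to one,
\[
\theta_T\le15/z^2\qquad\text{and}\qquad
\min_{j\in\J}\,|\{x\in\I:Z(x,h_j)>z\}|\ge z^{-8}e^{-z^2/4}.
\]
The algorithm depends on $T$, $z$ and the grid. See Appendix~\ref{pf:lb}.
\end{theorem}

For large $z$ this fraction exceeds $1-\Phi(z)$, so no rule for choosing $j\in\J$ restores normality. Thus $\theta_T\to0$ cannot be relaxed to a fixed positive bound in Theorem~\ref{thm:normal}, and $T^{1-o(1)}$ cannot be relaxed to $T^{1-\alpha}$ in Corollary~\ref{cor:designs}(i).

\begin{corollary}[The Factor $\sqrt2$]\label{cor:sqrt2}
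Let $D=1$, $\ell=0$ and $\I^+=[-1,2]$. Take the box kernel and a polynomial grid satisfying (EST1), with $Th_J\ge T^c$ for some $c>0$. Let $z^*(\delta)$ be the infimum of those $z$ for which $\limsup_T\int_\I\pr(|Z(x,\hat h)|>z)\,dx\le\delta$ under every model and algorithm satisfying (REG2) and (ALG1). Then $z^*(\delta)$ is finite for every $\delta>0$, and
\[
z^*(\delta)\big/\Phi^{-1}(1-\delta/2)\to\sqrt2\qquad\text{as }\delta\to0 .
\]
\end{corollary}

Indeed, Theorem~\ref{thm:tail} and Theorem~\ref{thm:lb} with $\alpha<c$ give $z^*(\delta)^2\sim4\log(1/\delta)$, while $\Phi^{-1}(1-\delta/2)^2\sim2\log(1/\delta)$.

\subsection{Interpretation and Guidelines for Experimental Design}
\paragraph{Regret and Validity.}
On a region with a positive gap, exploration mass $E$ already costs regret of order $E$. By Corollary~\ref{cor:designs}(ii), an algorithm can spoil ordinary inference there only by paying polynomially more. Randomization is not needed for this. Suppose an algorithm pulls each point of a regular grid of $E$ doses once, and pulls each point of $\I^+$ only $T^{o(1)}$ times in expectation. Then $N^+\le E\,T^{o_p(1)}$, so $\theta_T\pto0$ on any polynomial grid with $Eh_J^D\ge T^c$.

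\paragraph{Bandwidth.}
Suppose that $E$ is polynomial in $T$, that $N^+=O_p(E)$, and that $\mu$ is $\beta$-H\"older with $\beta\le\ell+1$. Take $h_0=E^{-1/(2\beta+D)}$ and let $J\to\infty$ slowly. Then $\hat h$ undersmooths, and the intervals for $\mu(x)$ have length of order at most $2^{JD/3}E^{-\beta/(2\beta+D)}$ at almost all doses. This is the rate for $E$ independent observations, up to the arbitrarily slow factor that undersmoothing always costs.

\paragraph{Exceptional Doses.}
The exceptional set cannot be removed. In the model of Theorem~\ref{thm:lb}, explore uniformly with probability $t^{-\alpha}$. Spend the other rounds at one dose $x_0$ until they number at least $T^{1-\alpha/2}$ and their standardized sum exceeds $z+1$, and afterwards spend them at dose $2$. A random walk crosses this boundary before time $T/2$ with probability tending to one. Then $\theta_T\pto0$, yet $Z(x_0,\hat h)>z$ with probability tending to one. Our results are therefore silent about a dose that the algorithm singles out, such as its greedy dose. For one fixed target under a stable design, the result of \citet{kim2026} remains the relevant one.

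\subsection*{Recommendations}
\begin{itemize}[itemsep=1pt]
\item \emph{Inspect the design.} Plot $L_j$ against $j$ and take the bandwidth from a flat stretch.
\item \emph{Jitter widely.} In the setting of Corollary~\ref{cor:designs}(iii), a half-width $b\ge h_0\log T$ protects the curve against any rule for moving the greedy dose.
\item \emph{Interpret intervals across the curve.} A single dose of special interest needs a method with a pointwise guarantee.
\end{itemize}

\section{Conclusion}
On a continuum of well-sampled actions, an algorithm can distort kernel inference at a positive fraction of doses and at all candidate bandwidths only by producing a design that is irregular at all those scales. When the entropy rate vanishes, the usual Wald intervals are valid at almost all doses. When it is merely bounded, as it always is on a polynomial grid, the Gaussian tail exponent of the local constant statistic is at worst halved. The results are asymptotic, the constant in Theorem~\ref{thm:tail} is not tuned for practice, and we report no simulations. We have not determined $z^*(\delta)$ at a fixed level, nor the worst-case tail for $\ell\ge1$.

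\appendix
\section{Proofs}
Throughout, $n=\lceil\log T\rceil$, $T$ is large, and $c,C$ are positive constants that may change from line to line. By (EST1), $J\le\log_2T$.

A property of $(x,j)$ holds \emph{typically} if $\max_{j\in\J}|\{x\in\I:\text{it fails at }(x,j)\}|\pto0$. By Fubini's theorem and Markov's inequality, this is so if it fails with probability at most $T^{-c}$ for each fixed $(x,j)$. We may first discard one event of vanishing probability, common to all $(x,j)$.

We use one concentration bound. If $Y_t\in[0,C]$ is adapted and $P=\sum_t\E[Y_t\mid\text{past}]$, then
\begin{equation}\label{eq:conc}
\pr\Big(\Big|\sum_tY_t-P\Big|>P/n+Cn^2\Big)\le2/T .
\end{equation}
For $C=1$ this follows from Markov's inequality and $\E[e^{\pm Y_t/n}\mid\text{past}]\le\exp\{(\pm n^{-1}+n^{-2})\E[Y_t\mid\text{past}]\}$. The general case follows by scaling.

\subsection{Proof of Lemma~\ref{lem:flat}}\label{pf:flat}
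Let $f_j$ be the integrand of $L_j$, so that $0\le f_j\le C\log T$. Shifting its argument by $v$ changes its integral over $\I$ by $O(\|v\|\log T)$. Split $B(x,h_i)$ into $m=2^{kD}$ congruent cubes $B(x+v_l,h_{i+k})$, and let $p_l$ be their shares of its $\tilde\nu$-mass. The relative entropy of the uniform law with respect to $(p_l)$ is
\[
H_{i,k}(x)=\frac1m\sum_l\log_2\frac1{mp_l}=f_i(x)-\frac1m\sum_lf_{i+k}(x+v_l)\ \ge0 .
\]
Hence
\begin{equation}\label{eq:tel}
0\le\int_\I H_{i,k}=L_i-L_{i+k}+O(h_i\log T).
\end{equation}

\paragraph{(a).}
With $k=1$, \eqref{eq:tel} gives $\sum_i|L_i-L_{i+1}|\le J\theta_T+O(h_0\log T)$. The first claim follows, since $\sum_j2^{-|i-j|}\le3$ and $3J/|\J|\le10$. The bound on $L_0$ is Jensen's inequality, and $L_J\ge0$ because $f_J\ge0$.

\paragraph{(b).}
For fixed $k$ and $j\in\J$, \eqref{eq:tel} gives $\int_\I H_{j-2,k}\le C_kr_j+o(1)$. Write $A_\psi(x)=\tilde\nu(\psi_{x,h_j})/\tilde\nu(B(x,4h_j))$. Then $\rho_j=|\log A_{\psi'}-\log A_\psi|$ with $\psi=g^2$ and $\psi'=g^2(\cdot-2e_1)$. Fix $k$ so large that each of $\psi$ and $\psi'$ is bounded away from zero on one of the $m$ subcubes of $[-4,4)^D$. Both ratios then lie between $c\min_lp_l$ and $C$. Since $\max_l\log_2(1/p_l)\le m(H_{j-2,k}+\log_2m)$,
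\begin{equation}\label{eq:dom}
\rho_j\le C(1+H_{j-2,k}),
\end{equation}
with $C$ depending only on $g$. Integrating gives (b).

\paragraph{(c).}
For any fixed $k'$, Pinsker's inequality gives
\[
\Big|A_\psi-8^{-D}\int\psi\Big|\le d_{k'}+\|\psi\|_\infty\sqrt{2H_{j-2,k'}},
\]
where $d_{k'}$ is the gap between the upper and lower Darboux sums of $\psi$ on the subcubes. Let $T\to\infty$ and then $k'\to\infty$ to obtain convergence in measure. In particular $\rho_j\to0$ in measure. By \eqref{eq:dom}, $\rho_j\le\min(\rho_j,C)+CH_{j-2,k}$, so $\int_\I\rho_j\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:row}}\label{pf:row}
\paragraph{1. Rounding and counting.}
For real $s_1,\dots,s_k$ there are integers $l_i$ with $|l_i-s_i|\le1$ and $\sum|l_{i+1}-l_i|\le\sum|s_{i+1}-s_i|$. To see this, take $l_i=\lfloor s_i+\omega\rfloor$ and note that equality holds on average over $\omega\in[0,1)$. We apply this to $s_i=\delta^{-1}\log Q_i$ with $\delta\le1$, and set $v_i=e^{\delta l_i}$. On $\Reg$ we have $n^4\le Q_i\le T$, so
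\begin{equation}\label{eq:round}
|\log(Q_i/v_i)|\le\delta,\qquad v_i\ge n^4/e,\qquad0\le l_i\le n/\delta+1 .
\end{equation}
Only sequences $l$ with the last two properties are considered below. Since $\sum_{a\in\mathbb Z}e^{-\tau|a|}=\coth(\tau/2)$, the number of these with length $k$ and total variation at most $m$ is at most
\begin{equation}\label{eq:count}
(n/\delta+2)\,e^{\tau m}\coth(\tau/2)^k\qquad\text{for every }\tau>0 .
\end{equation}
Also, on $\Reg$, the Cauchy--Schwarz inequality gives for every $\lambda\in\R^n$
\begin{equation}\label{eq:orth}
\sum_t\Big(\sum_i|\lambda_i\Delta_{t,i}|\Big)^2\le(1+1/n)\sum_i\lambda_i^2Q_i .
\end{equation}

\paragraph{2. Part (a).}
On the event in question, put $\rho=\lfloor\bar\rho\rfloor+1$ and $p=16\sqrt{z\rho}\,e^{-z^2/4}$. Then $p<1$, which leaves finitely many values of $\rho$, and we may fix one of them. At least $k=\lceil pn\rceil$ indices have $|Z_i|>z$. Choose $k$ of them and round along this subsequence with $\delta=1/z$. The rounded sequence has total variation at most $m=z\rho n$. Put $\lambda_i=\operatorname{sign}(Z_i)\,z/\sqrt{v_i}$ at the chosen indices and $\lambda_i=0$ elsewhere.

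Use \eqref{eq:count} with $\tau=k/m$, and note that $\coth(\tau/2)\le1+2/\tau\le3z\rho/p$. Counting subsets, signs and levels, $\lambda$ belongs to a deterministic set of size at most
\[
(e/p)^k\cdot2^k\cdot(zn+2)\,(3ez\rho/p)^k .
\]
Every member of this set has $|\lambda^\top\Delta_t|\le z\sqrt e/n$. So $\prod_t(1+\lambda^\top\Delta_t)$ is positive with mean one.

For the realized $\lambda$, put $q_i=\sqrt{Q_i/v_i}$, so that $|q_i-1|\le1/z$. By \eqref{eq:orth}, with sums over the chosen indices,
\[
\log\prod_t(1+\lambda^\top\Delta_t)\ \ge\ \sum_iz^2\Big(q_i-\frac{q_i^2}2\Big)-o(k)
=\sum_i\frac{z^2}2\big(1-(q_i-1)^2\big)-o(k)\ \ge\ k\Big(\frac{z^2}2-1\Big).
\]
By Markov's inequality and a union bound, the event has probability at most
\[
(zn+2)\big(6e^3z\rho\,p^{-2}e^{-z^2/2}\big)^k=(zn+2)(6e^3/256)^k\le(zn+2)\,2^{-pn}\le T^{-c}.
\]

\paragraph{3. Part (b).}
For a fixed sequence $l$ of length $n$, define the martingales
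\[
\mathcal E_{t,i}=\prod_{s\le t}\Big(1+\frac{\ii u\,\Delta_{s,i}}{\sqrt{v_i}}\;
\mathbb I\Big[\sum_{s'<s}\Delta_{s',i}^2\le ev_i\Big]\Big),\qquad
G_t=\sum_ia_i(\mathcal E_{t,i}-1).
\]
We have $|\mathcal E_{t,i}|\le e^{2u^2}$. So the increments of $G$ are at most $C_u\sum_i|\Delta_{t,i}|/\sqrt{v_i}=O(1/n)$ in modulus. Let $\Reg_l$ be the event that $\Reg$ and \eqref{eq:round} hold. On $\Reg_l$ all indicators equal one, and by \eqref{eq:orth} the squared moduli of the increments sum to at most $B_un$, for a constant $B_u>0$.

Let $y_t$ be the increments of one of $\pm\operatorname{Re}G$ and $\pm\operatorname{Im}G$, and put $\gamma=\epsilon/(8B_u)$. The product $\prod_t(1+\gamma y_t)$ has mean one and is at least $\exp(\gamma\sum y_t-\gamma^2\sum y_t^2)$. Markov's inequality, applied to each of the four events $\sum y_t>\epsilon n/4$, gives
\begin{equation}\label{eq:G}
\pr(\Reg_l,\ |G_T|>\epsilon n/2)\le4e^{-\kappa n},\qquad\kappa=\epsilon^2/(64B_u).
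\end{equation}

Since $\log(1+\ii y)=\ii y+y^2/2+O(|y|^3)$, on $\Reg_l$ we have $\mathcal E_{T,i}=\exp\{\ii uq_iZ_i+u^2q_i^2/2+o(1)\}$, where $q_i=\sqrt{Q_i/v_i}$ and $|q_i-1|\le\delta$. Therefore
\[
\big|e^{-u^2/2}\mathcal E_{T,i}-e^{\ii uZ_i}\big|\le C_u\min\{1,\delta(1+|Z_i|)\}+o(1).
\]
Take $\eta\le1$. By part (a) we may choose $z$ large and then $\delta$ small so that, on $\Reg\cap\{\bar\rho\le\eta\}$ and outside an event of probability $T^{-c}$, the right side averages to at most $\epsilon/2$ over $i$. The event in (b) then forces $\Reg_l$ and $|G_T|>\epsilon n/2$ for some $l$ of total variation at most $\eta n/\delta$.

In \eqref{eq:count}, choose $\tau$ large and then $\eta$ small, so that there are at most $e^{\kappa n/2}$ such sequences. A union bound with \eqref{eq:G} completes the proof. \qed

\subsection{From Rows to Doses}
The \emph{row} of $(x,j)$ consists of the points $x_i=x+2(i-1)h_je_1$, $i\le n$. Their windows are disjoint. Rows that leave $\I$ start in a set of measure $O(nh_0)=o(1)$, and we discard them.

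\begin{lemma}\label{lem:transfer}
Assume (EST1). Let $g$ be admissible and let $\nu$ be a random measure of mass $O(T)$. Let $\Delta_t(x,j)$ be uniformly bounded martingale differences for a common filtration, measurable in $x$. Put $Q=\sum_t\Delta_t^2$ and $Z^0=Q^{-1/2}\sum_t\Delta_t$. Suppose that, typically,
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item the martingales of the row, divided by their common bound, satisfy $\Reg$, and
\item $\log Q(x_i,j)-\log\tilde\nu(g^2_{x_i,h_j})$ varies by $o(1)$ along the row.
\end{enumerate}
Then the following hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For each $z\ge1$, with probability tending to one, $|\{x:|Z^0(x,j)|>z\}|\le C_g\sqrt{(1+r_j)z}\,e^{-z^2/4}$ for all $j\in\J$.
\item If $j\in\J$ is data-dependent and $r_j\pto0$, then \eqref{eq:aa} holds for every $Z(x)$ such that $Z(x)-Z^0(x,j)\to0$ in $\pr\otimes dx$ measure.
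\end{enumerate}
\end{lemma}

\begin{proof}
Replacing a bounded function by its average over the row changes its integral over $\I$ by $o(1)$. For a nonnegative function, this replacement does not increase the integral. On rows satisfying (i) and (ii), $\bar\rho\le n^{-1}\sum_i\rho_j(x_i)+o(1)$. So the integral of $\bar\rho$ over such rows is at most $\int_\I\rho_j+o(1)$. The exceptional events of Lemma~\ref{lem:row} have probability at most $T^{-c}$, so typically they do not occur.

Part (a) now follows from Lemma~\ref{lem:row}(a), Jensen's inequality and Lemma~\ref{lem:flat}(b). As $z$ is fixed, the $o_p(1)$ terms are absorbed by enlarging $C_g$.

For (b), Lemma~\ref{lem:flat}(c) and Markov's inequality show that, for each $\eta>0$, the rows with $\bar\rho>\eta$ start in a set of measure $o_p(1)$. Lemma~\ref{lem:row}(b) then gives, for each $u$ and any deterministic measurable functions $a_T$ with $|a_T|\le1$,
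\[
\int_\I a_T(x)\big(e^{\ii uZ(x)}-e^{-u^2/2}\big)\,dx\pto0 .
\]
The integral is bounded, so its mean also vanishes. Choose $a_T(x)$ to be the conjugate phase of $\E e^{\ii uZ(x)}-e^{-u^2/2}$. This gives $\int_\I|\E e^{\ii uZ(x)}-e^{-u^2/2}|\,dx\to0$. Choosing $a_T=1$ gives convergence of the characteristic function across doses.

By L\'evy's continuity theorem, a law with characteristic function $\varphi$ is close to $\Phi$ in Kolmogorov distance once $\int|\varphi(u)-e^{-u^2/2}|e^{-u^2}du$ is small enough. Integrating the two limits over $u$ therefore gives both parts of \eqref{eq:aa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}\label{pf:normal}
\paragraph{1. Fixed kernels.}
Let $g$ be admissible, and take $\Delta_t(x,j)=g_{x,h_j}(X_t)\epsilon_t$ and $\nu=N$. Products $\Delta_t(x_i,j)\Delta_t(x_{i'},j)$ vanish for $i\ne i'$. Since $g(0)\ne0$ and $h_J/h_j\to0$, on the event in (ALG1) we have $N(g^2_{x,h_j})\ge cT^c$ for all $x\in\I$ and $j\in\J$. Apply \eqref{eq:conc} to $\Delta_t^2$, with $X_t$ included in the past. By uniform continuity of $\sigma$, typically
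\begin{equation}\label{eq:Q}
Q(x_i,j)=(1+o(1))\,\sigma^2(x)\,\tilde N(g^2_{x_i,h_j})\qquad\text{for all }i\le n .
\end{equation}
So Lemma~\ref{lem:transfer} applies for every admissible $g$.

\paragraph{2. The local polynomial fit.}
Let $r_j\pto0$ and $h=h_j$. By Lemma~\ref{lem:flat}(a), this includes $j=\hat\jmath$ when $\theta_T\pto0$. In the rest of the proof, $o(1)$ and $O(1)$ refer to $\pr\otimes dx$ measure.

Put $s=8^{-D}\tilde N(B(x,4h))$, which diverges. By Lemma~\ref{lem:flat}(c), $\hat G/s\to G=\int Kpp^\top$, which is positive definite. Thus
\[
s\,\omega_t=(e_1^\top G^{-1}+o(1))\,p(v_t)K(v_t),
\]
with the same $o(1)$ for all $t$. The function $g=e_1^\top G^{-1}pK$ is admissible, since $g(0)=K(0)\,e_1^\top G^{-1}e_1>0$. By \eqref{eq:Q} and Lemma~\ref{lem:flat}(c), $Q/s=\sigma^2(x)\int g^2+o(1)$, and the same holds for any other admissible function. Each coordinate of $pK$ is a difference of two admissible functions. So Lemma~\ref{lem:transfer}(b) gives $s^{-1/2}\sum_tp(v_t)K(v_t)\epsilon_t=O(1)$. Hence
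\[
\sqrt s\,(\hat\mu-\bar\mu)=s^{-1/2}\sum_tg(v_t)\epsilon_t+o(1).
\]

The window holds at most $8^Ds$ observations, so $\sum_t|\omega_t|=O(1)$. Also $\sum_t\omega_t=1$. Continuity of $\mu$ now gives $R_t-\hat\mu=\epsilon_t+o(1)$ uniformly over the window. It follows that $s\,\widehat{\mathrm{se}}^2=Q/s+o(1)$. Therefore $Z=Z^0+o(1)$, and Lemma~\ref{lem:transfer}(b) gives \eqref{eq:aa}.

\paragraph{3. Bias.}
The weights reproduce polynomials of degree $\ell$, so $|\bar\mu-\mu(x)|\le Ch^\beta\sum_t|\omega_t|$. Divided by $\widehat{\mathrm{se}}$, this is $O(h^\beta\sqrt s)$. Since $\int_\I s\,dx\le h^D(1+N^+)$, it vanishes under the stated condition. \qed

\subsection{Proof of Corollary~\ref{cor:designs}}\label{pf:designs}
Tile space by cubes of side $h_J$. Each window $B(x,h_J)$ contains a tile. As $E\le T$, there are $O(h_J^{-D})=O(T^{1-c})$ tiles inside $\I^+$. Under a floor, \eqref{eq:conc} and a union bound show that with probability tending to one each of them holds at least $Eh_J^D/2$ observations. So the design has exploration mass $E$.

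Exploration mass $E$ gives $L_J\ge\log_2E-O_p(1)$. With Lemma~\ref{lem:flat}(a), this proves the displayed bound, and that lemma also gives $\theta_T\ge-o(1)$. Case (i) follows from $N^+\le T$. Case (ii) follows from Markov's inequality, because $\underline\Delta N^+$ is at most the regret.

For (iii), we may take $b=h_0\log T$. Let $\phi$ be the sum of the $T$ conditional densities. Each density is monotone on any subinterval of $\I^+$ of length $b$. So on such an interval $\phi=\phi_\uparrow+\phi_\downarrow$, with a nondecreasing and a nonincreasing term, both between $E/2$ and $CT/b$. The variation of $\log\phi$ there is at most the sum of the variations of $\log\phi_\uparrow$ and $\log\phi_\downarrow$, which is $O(\log T)$. Its variation on $\I^+$ is therefore $O(b^{-1}\log T)$.

The logarithms of the averages of $\phi$ over $B(x,h_0)$ and $B(x,h_J)$ differ by at most the variation of $\log\phi$ on $B(x,h_0)$. This integrates over $x$ to $O(h_0b^{-1}\log T)=O(1)$. By \eqref{eq:conc}, $\tilde N(B)=(1+o(1))\int_B\phi$ for both windows, outside a set of $x$ of expected measure at most $4/T$. That set contributes $o_p(1)$ to $L_0$ and $L_J$. Hence $L_0-L_J=O_p(1)$. \qed

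\subsection{Proof of Theorem~\ref{thm:dr}}\label{pf:dr}
\paragraph{1. Decomposition.}
Integrating over $A_t$ cancels the propensity, so $\E[\hat\Gamma_t\mid\F_{t-1}]=V_h(x)$. For $h=h_j$ we obtain bounded martingale differences
\[
\Delta_t(x,j)=hw_t(\hat\Gamma_t-V_h(x))=K_{x,h}(U_t)\,\xi_t+\zeta_t,\qquad
|\xi_t|\le2\bar R,\quad|\zeta_t|\le2\bar Rhw_t .
\]
Let $\Pi(B)=\sum_t\pr(U_t\in B\mid\F_{t-1})$, so that $\Pi(B)\ge E|B|$ for $B\subset\I^+$. Put $\Lambda=\Pi(\I^+)/E$. By \eqref{eq:conc}, $N^+/\Pi(\I^+)\pto1$. Thus $\log\Lambda=o_p(J)$, and in particular $\Lambda=T^{o_p(1)}$.

Let $\psi$ be $K^2$ or the indicator of $[-1,1)$. The compensator $P$ of $\nu(\psi_{x,h})$ satisfies
\[
P\ge\underline\sigma^2\sum_tw_t^2\,\E_S\int\frac{\psi_{x,h}(u)}{\pi_t(d(S)+u\mid S)}\,du .
\]
Using $\pi_t\le\bar B$ for the first bound and the Cauchy--Schwarz inequality for the second,
\begin{equation}\label{eq:P}
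P\ge ch\sum_tw_t^2,\qquad P\ge c\,(Eh)^2\big/\Pi(B(x,h)).
\end{equation}
We have $\int_\I\Pi(B(x,h))\,dx\le2h\Lambda E$. So at each $h\ge h_J$ in the grid, outside a set of $x$ of measure $n^{-2}$, we have $P\ge cEh/(n^2\Lambda)$. With probability tending to one this is at least a fixed power of $T$. By \eqref{eq:conc}, outside a further set of expected measure $2/T$,
\begin{equation}\label{eq:nuP}
\nu(\psi_{x,h})=(1+o(1))P .
\end{equation}

\paragraph{2. Rows.}
A row has $n$ points, so typically these statements hold at all of them. By \eqref{eq:P} and \eqref{eq:nuP}, $\sum_t\zeta_t^2\le Ch\,\nu(K^2_{x,h})$ at each point. The leading terms of $\Delta_t$ at different points of a row are never both nonzero. The triangle and Cauchy--Schwarz inequalities give
\[
Q(x_i,j)=(1+O(\sqrt h))\,\nu(K^2_{x_i,h}),\qquad
\sum_t|\Delta_t(x_i,j)\Delta_t(x_{i'},j)|\le C\sqrt h\,\sqrt{Q(x_i,j)Q(x_{i'},j)} .
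\]
Since $h\le T^{-c}$, Lemma~\ref{lem:transfer} applies with $g=K$.

\paragraph{3. Entropy rate.}
Since $w_t\le\pi_t$, we have $\E\,\nu(\I^+)\le CE$, and so $L_0\le\log_2E+O_p(1)$. Next use \eqref{eq:P} and \eqref{eq:nuP} with the indicator and $h=h_J$. Outside a set of measure $O_p(n^{-2})$, the integrand of $L_J$ is at least
\[
\log_2(cE)-\log_2\frac{\Pi(B(x,h_J))}{2h_JE},
\]
and on that set it is nonnegative. The subtracted term is nonnegative, and by Jensen's inequality it integrates to at most $\log_2\Lambda$. Hence $L_0-L_J\le\log_2\Lambda+O_p(1)=o_p(J)$. Lemma~\ref{lem:flat}(a) gives $r_{\hat\jmath}\pto0$.

\paragraph{4. Studentization and bias.}
Let $M=\sum_t\Delta_t=hE(\hat V-V_h)$. Multiplied by $h$, the denominator of $Z^{\rm DR}$ differs from $\sqrt Q$ by at most $|M|(\sum_tw_t^2)^{1/2}/E\le|M|\sqrt{\bar B/E}$. As $Z^0=M/\sqrt Q$ is tight, $Z^{\rm DR}-Z^0\to0$ in measure. Lemma~\ref{lem:transfer}(b) gives the first claim.

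For the second, $V_h-V=O(h^2)$ by symmetry of $K$. By \eqref{eq:P}, this changes the statistic by $O(h^3E/\sqrt Q)=O(h^2\,\Pi(B(x,h))^{1/2})$. The square of the last expression integrates to $O_p(h^5N^+)$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{pf:tail}
Write $K_t=K_{x,h_j}(X_t)$, so that $Z=\sum_tK_t\epsilon_t\big/\{\sum_tK_t^2(R_t-\hat\mu)^2\}^{1/2}$. Applying \eqref{eq:conc} to $K_t(\epsilon_t+2\bar R)$ shows that typically $\sum_tK_t\epsilon_t=o(\sum_tK_t)$. Then $R_t-\hat\mu=\epsilon_t+o(1)$ uniformly over the window.

Step 1 of Appendix~\ref{pf:normal} used no condition on $\theta_T$. By \eqref{eq:Q} with $g=K$, typically $Q\asymp\sum_tK_t^2$, and so $Z=(1+o(1))Z^0$. Apply Lemma~\ref{lem:transfer}(a) at level $z-1/z$, and note that $e^{-(z-1/z)^2/4}\le e^{1/2}e^{-z^2/4}$. The bound on $r_{\hat\jmath}$ is Lemma~\ref{lem:flat}(a). \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{pf:lb}
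Fix a large $z$, and then let $T\to\infty$. Set
\[
y=z+2/z,\qquad\gamma=\frac1{12z^4},\qquad W=2^k\in\big[ze^{z^2/4},\,2ze^{z^2/4}\big),\qquad q=2^W .
\]

\paragraph{1. The algorithm.}
An interval of \emph{scale} $j$ is half-open and has length $2h_j/(1-\gamma)$. Cover $[0,1]$ by a minimal sequence of consecutive blocks of scale $0$. Give the $i$th block the type $i\bmod k$, and cut a block of type $\tau$ into $2^\tau$ \emph{roots} of scale $\tau$. Each root starts a tree of cells. A cell of scale $j<J+2$ is cut into $W$ children of scale $j+k$, and the other cells are leaves.

At round $t$, with probability $t^{-\alpha}$, the dose is uniform on $[-1,2]$. These exploration rounds give the floor, and hence (ALG1) by Corollary~\ref{cor:designs}. They are ignored in all counts and sums until Step 5. The other rounds go to the blocks in rotation, and within a block to its roots in rotation. Each is passed down to a leaf, where the dose is drawn uniformly.

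The $m$th round received by a cell belongs to that cell's \emph{epoch} $\lfloor\log_qm\rfloor$. The cell passes it to a least visited child among those not on hold. Suppose the current epoch is $a$ and no child has yet been caught in it. If the chosen child now has $v\ge q^a$ visits with reward sum above $y\sqrt v$, it is \emph{caught}. It is then on hold for the rest of epoch $a$ and all of epoch $a+1$. At most two children are on hold at any time.

In Steps 2--4 we condition on the set of exploration rounds. With probability tending to one there are at most $T/2$ of them, and each root $I$ then receives between $T|I|/3$ and $2T|I|$ rounds.

\paragraph{2. Visit counts.}
After a cell has received $m$ rounds:
\begin{equation}\label{eq:visits}
\begin{gathered}
\text{every child has at most }m/(W-2)+1\text{ visits;}\\
\text{all but at most two have at least }m/W-1\text{, and the others have at least }m/(Wq^2).
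\end{gathered}
\end{equation}
The first statement holds because the chosen child is least visited among at least $W-2$. For the second, consider the last round $m^*\le m$ at which the largest count increased. The new largest count is at least $m/W$, and so $m^*\ge m/W$. Every child not on hold at that round had at least $m/W-1$ visits. Every child on hold had at least $m^*/q^2$.

Let $N_I$ be the final count of a cell $I$, and put
\[
a_I=\lfloor\log_q\max(N_I,1)\rfloor,\qquad\lambda_I=\log_2\frac{T|I|}{1+N_I}.
\]
By \eqref{eq:visits}, each child $I'$ has $a_I-3\le a_{I'}\le a_I$. Also $\lambda_{I'}\le\lambda_I+1$, except for at most two children, which have $\lambda_{I'}\le\lambda_I+2W$. So the average of $\lambda$ rises by at most $5$ per generation, and it is at most $2$ at a root. The negative part of $\lambda_I$ is at most $(1+N_I)/(T|I|)$, which averages to at most $3$. A tree has depth at most $J/k+2$. Hence, in every generation of every tree,
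\begin{equation}\label{eq:lag}
\text{the average of }\max(\lambda_I,0)\text{ is at most }5J/k+15 .
\end{equation}

The leaf $I$ containing $x$ lies in $B(x,h_J)$ and has length at least $2^{-k}h_J$. On the event in (ALG1), $N(B(x,h_J))\ge(1+N_I)/2$. So $L_J\ge\log_2T-(1+o(1))(5J/k+15)-k-2$. Since $L_0\le\log_2(1+T)$ and $k\ge z^2/(4\log2)$, we get $\theta_T\le5/k+o(1)\le15/z^2$.

Call $I$ \emph{rich} if $1+N_I\ge T^{1-\alpha/2}|I|$. By \eqref{eq:lag} and $J\le\log_2T$, the fraction of cells in a generation that are not rich is at most $10/(\alpha k)+o(1)$. For large $z$ this is below $1/8$.

\paragraph{3. Two unlikely events.}
Fix $j\in\J$ and $\xi\in[0,\gamma]$. Consider the $M$ cells of scale $j-k$. They fill the blocks of one type, so their total length is $1/k+o(1)$, and $M\ge T^c$. In each of their children $I'$, place the window of length $2h_j$ that starts at distance $\xi|I'|$ from the left end of $I'$. Call the rest of $I'$ its \emph{rim}.

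Rewards are fair signs at every dose. For any family of disjoint sets, we may therefore generate the experiment by reading the rewards in each set from its own infinite sequence of independent signs. Thus the partial sums in the children $I'$, indexed by number of visits, extend to independent simple random walks. The same is true of the rims. We use the two families separately. For a cell $I$ of scale $j-k$ and an integer $a$, define two events.
\begin{itemize}[leftmargin=4.5em,itemsep=1pt]
\item[$F_1(I,a)$:] At most two children have a walk that exceeds $y\sqrt v$ at some time $v\in[q^{a-1},q^a/(2W)]$.
\item[$F_2(I,a)$:] For some child and some $v\in[q^{a-1},q^a]$, the rim walk exceeds $\sqrt v/z$ in absolute value by time $3\gamma v$.
\end{itemize}

For $F_1$, inspect a walk at the $r=\lfloor W/5\rfloor$ times $16^iq^{a-1}$, $0\le i<r$, all of which lie in the stated range. As $a\to\infty$, the standardized values converge to standard normals with correlations at most $1/4$. Two of these both exceed $y$ only if their sum exceeds $2y$, which has probability at most $e^{-4y^2/5}$. By Bonferroni's inequality, the limiting probability of some exceedance is at least
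\[
r(1-\Phi(y))-r^2e^{-4y^2/5}\ \ge\ cWz^{-1}e^{-z^2/2}\ \ge\ cz/W ,
\]
where $c$ is absolute. So for $a\ge a_0(z)$, the number of children with an exceedance is binomial with mean at least $cz/2$.

For $F_2$, split $[q^{a-1},q^a]$ into $W$ dyadic ranges. Hoeffding's maximal inequality gives
\[
\pr(F_2(I,a))\le2W^2\exp\{-1/(12\gamma z^2)\}=2W^2e^{-z^2}\le8z^2e^{-z^2/2}.
\]
For large $z$ and $a\ge a_0$, both events therefore have probability at most $64^{-8}$.

The final epochs $a_I$ depend on the rewards, so we take a union bound over them. They are fixed at the roots, and each cell has at most four possible values given its parent's. Hence the vector $(a_I)$ over our $M$ cells takes at most $4^{2M}$ values. For each fixed vector, the events $F_1(I,a_I)$ are independent, and so are the events $F_2(I,a_I)$. Except with probability
\[
2\cdot4^{2M}\cdot2^M\cdot(64^{-8})^{M/8}=2^{1-M},
\]
each kind of event occurs at no more than $M/8$ of the cells with $a_I\ge a_0$. Rich cells have $a_I\ge a_0$ for large $T$. So at least $M/2$ cells are rich and avoid both events. Call these cells \emph{good}.

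\paragraph{4. A good cell holds an extreme window.}
Let $I$ be good and $a=a_I$. Three of its children have an exceedance at a time in $[q^{a-1},q^a/(2W)]$. By \eqref{eq:visits}, one of the three has at least $q^a/(2W)$ visits by the end of epoch $a-1$. It reaches its exceedance during that epoch, because it cannot have $q^{a-1}$ visits earlier. So some child $I'$ is caught in epoch $a-1$, and it is still on hold when the experiment ends.

This child has $v\in[q^{a-1},q^a]$ visits, with $v\ge N_I/q^2$ and reward sum above $y\sqrt v$. Its rim meets at most $\gamma W+2$ of its own children. By \eqref{eq:visits}, the rim therefore has at most $3\gamma v$ visits. Since $F_2(I,a)$ fails, the window in $I'$ has at most $v$ visits and reward sum above $(z+1/z)\sqrt v$.

\paragraph{5. Conclusion.}
We now restore the exploration rounds. In a fixed window $B(x,h_j)$, their number and the square of their reward sum both have mean $O(T^{1-\alpha}h_j)$. So typically both are at most $T^{1-3\alpha/4}h_j$. For the windows of Step 4 this is $o(v)$, because $I$ is rich. With the box kernel and sign rewards, $Z$ is at least the reward sum divided by the square root of the count whenever that sum is positive. Hence $Z(x,h_j)>z$ at the centers of these windows, apart from a set of measure $o_p(1)$ uniformly in $j$.

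By Fubini's theorem and Markov's inequality, with probability tending to one, for every $j\in\J$ the conclusion of Step 3 holds for at least half of the values $\xi\in[0,\gamma]$. As $\xi$ varies over $[0,\gamma]$, the center of the window in $I'$ sweeps an interval of length $\gamma|I|/W$. Therefore, simultaneously for all $j\in\J$,
\[
|\{x\in\I:Z(x,h_j)>z\}|\ \ge\ \frac{\gamma}{4kW}-o_p(1).
\]
The main term is at least $cz^{-7}e^{-z^2/4}$ with $c$ absolute, which exceeds $z^{-8}e^{-z^2/4}$ for large $z$. \qed

\end{document}
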